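# Weight Optimization for Distributed Average Consensus in Star Networks with Vertex-Transitive & Edge-Transitive Cores

Claude

*Autonomous unpublished manuscript*

*Abstract*—Jafarizadeh and Jamalipour found the fastest averaging weights for equal paths attached to a single node, a complete graph, or a limited number of parallel centers. We extend their theorem to general cores and branches. A branch may be any connected graph attached by one edge, or through a clique. At a given rate it affects the rest of the network through one number, its capacity. For every vertex-transitive or distance-regular core with the same branches at each node, we determine the optimal weights and rate from the capacity and the optimum of the core alone. For any other connected core, the same weights attain at least half of the optimal spectral gap. We also solve edge-transitive bipartite cores with the same branches at each node of one side, which includes the *K*-cored star with any number of centers. Finally, we show that the published central weights can fail to be optimal when the paths are replaced by arbitrary graphs.

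## I. INTRODUCTION

In distributed averaging, the nodes of a network repeatedly combine their values with those of their neighbors until all values approach the initial mean. The Fastest Distributed Consensus (FDC) problem asks for the symmetric weights that minimize the Second Largest Eigenvalue Modulus (SLEM) of this iteration.

Jafarizadeh and Jamalipour [1] gave formulas for the symmetric star, the Complete-Cored Symmetric (CCS) star and the *K*-Cored Symmetric (KCS) star. These consist of equal paths attached to the cores $K_{1,n}$, $K_n$ and $K_{k,n}$. Their KCS formula holds only up to a numerically computed threshold $k_{\max}$. They also assert that the central weights $2/(n+2)$ and $1/n$ of the first two networks remain optimal when the paths are replaced by arbitrary graphs.

We separate the contribution of the core from that of the branches. For example, let $G$ be a connected vertex-transitive graph with optimal SLEM $\sigma$, and attach a path of $m$ edges to each node. The optimal SLEM of the resulting network is $\cos\theta$, where $\theta$ is the smallest positive root of

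$$2(\cos\theta-\sigma)=\bigl(1+\sqrt{1-\sigma^2}\bigr)\sin\theta\,\tan m\theta .$$

The CCS theorem is the case $\sigma=0$. We characterize the cores for which this formula is exact, and show that it is asymptotically exact for all connected cores as $m\to\infty$. We also solve the KCS star beyond $k_{\max}$. The assertion about central weights turns out to be true under a local condition and false in general.

Section II discusses earlier work and Section III fixes notation. The results are stated in Section IV and proved in Section V. Section VI gives examples and Section VII concludes.

## II. RELATED WORK

Xiao and Boyd [2] formulated the FDC problem as a semidefinite program. Symmetry reduction is developed in [3].

The closest results are the sequels to [1]. Reference [4] solves complete multipartite cores with equal parts and several equal paths at each node. Its core weight is a special case of (8) below. Reference [5] gives the interior weights of five particular branch types. Reference [6] treats stars and *K*-cored stars with paths of different lengths, again only up to a numerical threshold on $k$.

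Several of our tools are known. The spectral decomposition of rooted products is due to Godsil and McKay [7], and Skardal [8] studied the tuning of one coupling constant in such products. Dual solutions are viewed as graph embeddings in [9], [10]. Steinerberger and Thomas [11] showed that constant weights are extremal on distance-regular graphs. Lemma 1 is a variational form of the secular equation for a rank-one update [12], and cliques are handled by the classical star–mesh transformation.

## III. DISTRIBUTED CONSENSUS AVERAGING ALGORITHM

Graphs are finite and connected, and edge weights are arbitrary real numbers. The iteration matrix is $W=I-L$, where the Laplacian $L$ has energy

$$E(z)=z^TLz=\sum_{\{i,j\}}w_{ij}(z_i-z_j)^2 .$$

Auxiliary networks may have positive node masses $h_i$. Norms, orthogonality and eigenvalues then refer to $\|z\|^2=\sum h_iz_i^2$. Unspecified masses equal one.

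Throughout, $0<s<1$, $\lambda=1-s$ and $\Lambda=1+s$. A weighting has SLEM at most $s$ exactly when

$$\lambda\|z\|^2\le E(z)\le\Lambda\|z\|^2\qquad\text{for all }z\perp\mathbf 1. \tag{1}$$

We then call the weighting *$s$-feasible* and the number $s$ *achievable*. The spectral gap is $1-\mathrm{SLEM}$. Since (1) is convex in the weights, they may be averaged over automorphisms.

Let a network with at least two nodes have optimal SLEM $\sigma$. By semidefinite duality (Appendix A), it has a *certificate*. This is a pair of maps $x,y$ from the nodes to a Euclidean space, with all coordinates orthogonal to $\mathbf 1$, such that

$$|x_i-x_j|=|y_i-y_j|\ \text{ on every edge},\qquad (1-\sigma)\|y\|^2=(1+\sigma)\|x\|^2=1. \tag{2}$$

We call a graph *balanced* if some certificate satisfies $(1-\sigma)|y_i|^2=(1+\sigma)|x_i|^2$ at every node. Vertex-transitive graphs and distance-regular graphs are balanced (Appendix A).

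## IV. MAIN RESULTS

### A. Capacity of a Branch

A *branch* is a connected graph $F$ with a distinguished nonempty clique $K$. It is attached to an outside node $v$ by joining $v$ to all nodes of $K$. When $|K|=1$, this is an arbitrary connected graph attached by one edge.

Let $F$ have total mass $h$. Given weights on $F$ and a real vector $u$ supported on $K$ with sum one, put

$$a=\frac1{\lambda h}+\inf_{z\perp\mathbf 1}\bigl\{E(z)-\lambda\|z\|^2+2u^Tz\bigr\},\qquad b=\sup_z\bigl\{E(z)-\Lambda\|z\|^2+2u^Tz\bigr\}. \tag{3}$$

The *capacity* $c_F(s)$ is the supremum of $a-b$ over the weights and $u$. It is attained whenever it is finite, and $\lambda c_F(s)$ is nondecreasing in $s$.

For a path of $m$ nodes attached at an end, with $s=\cos\theta$ and $m\theta<\pi/2$, the weights $1/2$ attain the supremum and

$$c_F(s)=\frac{2\cot m\theta}{\sin\theta},\qquad a=1+\frac{\Lambda c_F(s)}2. \tag{4}$$

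For $m\theta\ge\pi/2$ its capacity is nonpositive. These facts are proved in Appendix B.

To *attach $F$ with strength $w$*, give the edge $\{v,i\}$ weight $wu_i$, and subtract $wu_iu_j$ from the weight of each edge $\{i,j\}$ in $K$. When $|K|=1$, the strength is the weight of the attaching edge.

**Theorem 1.** *Let a branch $F$ be attached to any network, and fix the weights of that network. For $c'>0$, form the reduced network by replacing $F$ with one leaf of mass $h'=(1/\lambda-1/\Lambda)/c'$.*

*If $c'\ge c_F(s)$ and the fixed weights extend to an $s$-feasible weighting of the original network, then they extend to one of the reduced network. If $c'\le c_F(s)$, the converse holds.*

*When $c'=c_F(s)$, a feasible leaf weight $w'$ is realized by attaching a maximizer of $a-b$ with the strength $w$ given by*

$$\frac1w=\frac1{w'}+a-\frac1{\lambda h'}. \tag{5}$$

**Corollary 1.** *If $n\ge2$ copies of a branch $F$ are attached to a single node, then $s$ is achievable if and only if $c_F(s)\ge n/(1+s)$.*

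For paths, equality reads $\tan m\theta\tan(\theta/2)=2/n$. This is the symmetric star equation of [1].

In the next two subsections, certain nodes of a core graph are called *ports*. Each port carries its own copy of the same list of branches $F_1,\dots,F_J$, where $J\ge1$. Write $c_j=c_{F_j}(s)$ and

$$c=c(s)=\Bigl(\sum_j 1/c_j\Bigr)^{-1},$$

with $c=0$ if some $c_j\le0$. For $c>0$ and $p>\lambda$, the *branch weights for $p$* are obtained by taking a maximizer for each $F_j$, with value $a_j$ in (3), and attaching it with the strength $w_j$ given by

$$\frac1{w_j}=a_j-\frac{c_j}{c\,(p-\lambda)}. \tag{6}$$

### B. Stars with an Arbitrary Core

Let the core $G$ have at least two nodes, all of them ports. Let $\sigma$ be the optimal SLEM of $G$ alone, let $L_G$ be a Laplacian attaining it, and put $R=1+\sqrt{1-\sigma^2}$.

**Theorem 2.**

*(a) Suppose that*

$$s>\sigma\quad\text{and}\quad c(s)\ge\frac{R}{s-\sigma}. \tag{7}$$

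*Then the core Laplacian $tL_G$ and the branch weights for $p=t(1-\sigma)$ form an $s$-feasible weighting, where*

$$t=\frac{R-s\sigma}{R(R-1)}. \tag{8}$$

*(b) If $G$ is balanced, the optimal SLEM is the least $s$ satisfying (7).*

*(c) For every $G$, each achievable $s$ satisfies*

$$s>\sigma\quad\text{and}\quad c(s)\ge\frac{2s}{s^2-\sigma^2}. \tag{9}$$

*Moreover, the weights in (a), for a suitable $s$, attain at least the fraction $1/R\ge1/2$ of the optimal spectral gap.*

For $G=K_n$ we have $\sigma=0$ and $t=1$. The core weight $1/n$ is therefore optimal for every list of branches.

**Corollary 2.** *Attach $J$ paths of $m\ge1$ nodes to each node of $G$. Let $s=\cos\theta$, where $\theta$ is the unique root in $(0,\pi/(2m))$ of*

$$2(\cos\theta-\sigma)=JR\sin\theta\,\tan m\theta . \tag{10}$$

*An $s$-feasible weighting is given by $tL_G$ on the core, $1/2$ inside the paths, and the weight $w$ on each attaching edge, where*

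$$\frac1w=1+\frac{J(Rs-\sigma)}{2(s-\sigma)}. \tag{11}$$

*The number $\cos\theta$ is the optimal SLEM if and only if $G$ is balanced. For every $G$, the optimal SLEM $\cos\theta^*$ satisfies*

$$\bigl(1-\sqrt{2J\theta}\bigr)\theta^*\le\theta\le\theta^*. \tag{12}$$

Since $\theta<\pi/(2m)$, the relative loss in the gap is $O(\sqrt{J/m})$, uniformly over all cores.

### C. Edge-Transitive Bipartite Cores & KCS Stars

Now let the core be bipartite, with $n\ge2$ ports on one side and $k\ge1$ centers on the other. Assume that its side-preserving automorphisms are transitive on edges.

Put $\nu=n/k$. Let $\varrho$ be the ratio of the second to the first singular value of the biadjacency matrix, with $\varrho=0$ if $k=1$. For $\lambda\le\nu t<\Lambda$ define

$$p(t)=t-\frac{\varrho^2\nu t^2}{\nu t-\lambda},\qquad q(t)=\frac{\Lambda t}{\Lambda-\nu t}. \tag{13}$$

At $\nu t=\lambda$, read $p=t$ if $\varrho=0$ and $p=-\infty$ otherwise. Let $D(s)$ be the minimum of

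$$\frac1{p(t)-\lambda}+\frac1{\Lambda-q(t)}$$

over those $t$ for which both denominators are positive. Put $D(s)=\infty$ if there is no such $t$.

**Theorem 3.** *The number $s$ is achievable if and only if $c(s)\ge D(s)$. To achieve it, take a minimizing $t$, divide it equally among the core edges at each port, and use the branch weights for $p(t)$. For the core $K_{k,n}$, the resulting weight on every core edge is*

$$\max\Bigl\{\frac2{n+2k},\ \frac{1-s}{n}\Bigr\}. \tag{14}$$

The KCS star of order $(m,n,k)$ has core $K_{k,n}$ and one path of $m-1$ nodes at each port.

**Corollary 3.** *Let $m,n\ge2$. Let $\vartheta\in(0,\pi/(2m))$ solve $\tan m\vartheta\,\tan^3(\vartheta/2)=1$, and put*

$$k_{\max}=\Bigl\lfloor\frac n2\cot^2\frac\vartheta2\Bigr\rfloor. \tag{15}$$

*Write the optimal SLEM of the KCS star as $s=\cos\theta$. If $k\le k_{\max}$, the core weight is $2/(n+2k)$, and $\theta$ is the root in $(0,\pi/(2m))$ of*

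$$\tan m\theta\,\tan(\theta/2)=2k/n. \tag{16}$$

*If $k>k_{\max}$, the core weight is $(1-s)/n$, and $\theta$ is the largest root in $(0,\pi/(2m-2))$ with $2sn>k\lambda$ of*

$$\frac{2\cot((m-1)\theta)}{\sin\theta}=\frac n{(k-n)\lambda}+\frac{2sn}{\Lambda(2sn-k\lambda)}. \tag{17}$$

**Remark 1.** Equation (11) of [1] is equivalent to (16) with $m+1$ in place of $m$, whereas Table 2 of [1] agrees with (16). For $m=2$, formula (15) gives $k_{\max}=\lfloor(7+\sqrt{33})n/4\rfloor$. The corresponding entries in Table 1 of [1] are rounded up instead.

### D. Central Weights in Generic Stars

More generally, each port may be the root of a copy of an arbitrary connected rooted graph $H$ with at least two nodes. Theorems 2 and 3 apply when the neighbors of the root $r$ in each component of $H-r$ form a clique. Under this condition they prove that the central weights $1/n$ and $2/(n+2)$ of [1] are optimal. Without it, a weaker statement survives.

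Let $H_N$ be the cycle $1,2,3,4,5$, rooted at node $1$, with $N$ leaves attached to node $3$.

**Theorem 4.**

*(a) Let $G$ be balanced, with every node a port, and let $H$ be arbitrary. Some optimal weighting is the same on all copies of $H$ and is a multiple of $L_G$ on the core.*

*(b) Fix $n\ge2$ and $k\ge1$, and take $H=H_N$. There is $\varepsilon>0$ such that, for all large $N$, every weighting with weight $1/n$ on the core $K_n$ has at most $1-\varepsilon$ times the optimal gap. The same holds for the weight $2/(n+2k)$ on the core $K_{k,n}$.*

Part (b) disproves both assertions of [1, Section IV-E].

## V. PROOF OF MAIN RESULTS

### *Elimination of Branches*

**Lemma 1.** *Take two disjoint weighted networks, with vectors $u_1,u_2$ of sum one and values $a_i,b_i$ as in (3). For $w>0$, the form*

$$E_1(z_1)+E_2(z_2)+w(u_1^Tz_1-u_2^Tz_2)^2$$

*satisfies (1) if and only if $b_1+b_2\le1/w\le a_1+a_2$.*

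*Proof.* The upper bound in (1) holds on $\mathbf 1^\perp$ exactly when it holds everywhere. Since $wd^2=\max_\xi(2\xi d-\xi^2/w)$, it says that

$$\sum_i\bigl(E_i(z_i)-\Lambda\|z_i\|^2\bigr)+2\xi(u_1^Tz_1-u_2^Tz_2)\le\xi^2/w$$

for all $z_1,z_2,\xi$. By homogeneity and continuity, it suffices to take $\xi=1$. This gives $b_1+b_2\le1/w$.

For the lower bound, write $z_i=z_i'+\gamma_i\mathbf 1$ with $z_i'\perp\mathbf 1$. Let $h_i$ be the total masses, and put

$$\gamma=\gamma_1-\gamma_2,\qquad d=u_1^Tz_1'-u_2^Tz_2',\qquad 1/\eta=1/h_1+1/h_2.$$

Orthogonality to the global constant gives $\|z\|^2=\|z_1'\|^2+\|z_2'\|^2+\eta\gamma^2$. Completing squares shows that

$$\inf_\gamma\bigl\{w(d+\gamma)^2-\lambda\eta\gamma^2\bigr\}=\inf_\xi\Bigl\{2\xi d+\Bigl(\frac1{\lambda\eta}-\frac1w\Bigr)\xi^2\Bigr\},$$

including the cases in which both sides are $-\infty$. The lower bound therefore says that

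$$\sum_i\bigl(E_i(z_i')-\lambda\|z_i'\|^2\bigr)+2\xi d+\frac{\xi^2}{\lambda\eta}\ge\frac{\xi^2}w$$

for all $z_1',z_2',\xi$. Again it suffices to take $\xi=1$, which gives $a_1+a_2\ge1/w$. ∎

*Proof of Theorem 1.* In a feasible weighting, the edges from $v$ to $K$ have positive total weight $w$. To see this, test (1) on a vector that is constant on $F$ and constant outside $F$. Write these edge weights as $wu_i$. The identity

$$\sum_{i\in K}wu_i(z_v-z_i)^2=w(z_v-u^Tz)^2+\sum_{\{i,j\}\subset K}wu_iu_j(z_i-z_j)^2$$

shows that the weighting arises by attaching a weighted copy of $F$ with strength $w$.

Let $a_0,b_0$ be the values (3) for the fixed network and the coordinate vector of $v$. By Lemma 1, a feasible extension exists exactly when $a_0-b_0+c_F(s)\ge0$. A leaf of mass $h'$ has $a=1/(\lambda h')$ and $b=1/(\Lambda h')$, so its capacity is $c'$. This proves both implications. When the capacities agree, the two intervals for $1/w$ in Lemma 1 are translates, which gives (5). ∎

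We apply Theorem 1 to the branches one at a time. Sufficient conditions are proved on the reduced network with $c_j'=c_j$. Necessary conditions are proved for all $c_j'>\max(c_j,0)$, and then $c_j'$ decreases to $\max(c_j,0)$. Thus it suffices to prove our capacity criteria for reduced networks.

*Proof of Corollary 1.* We may give all leaves, of mass $h$, the same weight $w$. The eigenvalues on $\mathbf 1^\perp$ are $w/h$ and $w/h+nw$. They can be placed in $[\lambda,\Lambda]$ exactly when $\lambda(1+nh)\le\Lambda$, that is, when $c'\ge n/\Lambda$. ∎

### *Stratification*

Say that a weighted network $H$, with a root $r$ of mass one, *admits* $(p,q)$ if

$$E_H(f)+pf_r^2\ge\lambda\|f\|^2\quad\text{and}\quad E_H(f)+qf_r^2\le\Lambda\|f\|^2\qquad\text{for all }f. \tag{18}$$

Taking $f=\mathbf 1$ shows that $p>\lambda$.

**Lemma 2.** *Let $H$ consist of a root and leaves of masses $h_j=(1/\lambda-1/\Lambda)/c_j$. Some weighting of $H$ admits $(p,q)$ if and only if*

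$$p>\lambda,\qquad q<\Lambda,\qquad \frac1{p-\lambda}+\frac1{\Lambda-q}\le c. \tag{19}$$

*In that case the leaf weights corresponding to (6) under (5) admit $(p,q)$.*

*Proof.* Let $h$ and $w$ be the total mass and total weight of the leaves. Then $c=(1/\lambda-1/\Lambda)/h$. On vectors equal to $f_0$ at the root and $f_1$ at all leaves, (18) reads

$$(p-\lambda)f_0^2+w(f_1-f_0)^2\ge\lambda hf_1^2,\qquad (\Lambda-q)f_0^2+\Lambda hf_1^2\ge w(f_1-f_0)^2.$$

These force $w>0$, $p>\lambda$ and $q<\Lambda$. By the Cauchy–Schwarz inequality and its equality case, they are then equivalent to

$$\frac1{\Lambda h}+\frac1{\Lambda-q}\le\frac1w\le\frac1{\lambda h}-\frac1{p-\lambda}. \tag{20}$$

Such a $w$ exists exactly when (19) holds.

Now choose equality on the right of (20), and give leaf $j$ the weight $wh_j/h$. The vectors orthogonal to those just considered have eigenvalue $w/h\in(\lambda,\Lambda)$. Hence (18) holds for all $f$. Substitution in (5) gives (6). ∎

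**Lemma 3.** *Let every port be the root of a copy of the same weighted network $H$.*

*(i) Suppose all core nodes are ports, and the core Laplacian has smallest eigenvalue $p$ and largest eigenvalue $q$ on $\mathbf 1^\perp$. The weighting is $s$-feasible if and only if $H$ admits $(p,q)$.*

*(ii) Suppose the core is as in Section IV-C, with equal edge weights summing to $t$ at each port. The weighting is $s$-feasible if and only if $\lambda\le\nu t<\Lambda$ and $H$ admits $(p(t),q(t))$.*

*Proof.* (i) An orthonormal eigenbasis of the core splits the energy into blocks $E_H(f)+\mu f_r^2$, one for each core eigenvalue $\mu$. The blocks of the nonconstant eigenvectors satisfy both bounds exactly when (18) holds.

Assume (18). The remaining block has $\mu=0<q$, so it satisfies the upper bound. It satisfies the lower bound on the hyperplane $f_r=0$. By interlacing, its only eigenvalue below $\lambda$ is the zero eigenvalue of $\mathbf 1$.

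(ii) The singular value decomposition of the biadjacency matrix gives blocks

$$E_H(f)+tf_r^2-2\varrho_it\sqrt\nu\,f_rg+\nu tg^2,$$

with squared norm $\|f\|^2+g^2$. Here $1=\varrho_1\ge\varrho_2=\varrho\ge\cdots$. The variable $f$ is absent for $i>n$, and $g$ is absent for $i>k$. The constant vector lies in block 1. Either side of the asserted equivalence implies $t>\lambda$; for feasibility, test block 2 with $f=\mathbf 1$ and $g=0$.

The sign of $g$ is free, so the upper bound for block 1 implies the upper bound for all blocks. Maximizing over $g$ turns it into $\nu t<\Lambda$ and the second inequality of (18) with $q=q(t)$.

Likewise, the lower bound for block 2 implies it for all later blocks. Minimizing over $g$ turns it into $\nu t\ge\lambda$ and the first inequality of (18) with $p=p(t)$. If $k=1$, then $g$ is absent and $\nu t\ge\lambda$ is automatic. The lower bound then holds in block 1 on the hyperplane $g=0$, and interlacing finishes the proof. ∎

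### *Optimal Weights for an Arbitrary Core*

*Proof of Theorem 2(a).* The extreme eigenvalues of $tL_G$ on $\mathbf 1^\perp$ are $p=t(1-\sigma)$ and $q=t(1+\sigma)$. Using (8) and $R^2=2R-\sigma^2$, we obtain

$$p-\lambda=\frac{2(s-\sigma)}{R+\sigma},\qquad \Lambda-q=\frac{2(s-\sigma)}{R-\sigma}. \tag{21}$$

Thus (19) is exactly (7), and Lemmas 2 and 3 apply. ∎

*Proof of Theorems 2(b), 2(c) and 4(a).* Take any $s$-feasible weighting. Let $E_v$ be the energy of the copy of $H$ at node $v$; these energies may differ. Let $(x,y)$ be a certificate of $G$. By (2), the maps $x$ and $y$ have the same energy under the given core weights. Call it $t$.

For a vector $f$ on $H$, put $y_vf$ on the copy at $v$. Every coordinate of this map is orthogonal to $\mathbf 1$. Summing (1) over the coordinates and multiplying by $1-\sigma$ gives

$$\lambda\|f\|^2\le E_y(f)+t(1-\sigma)f_r^2\le\Lambda\|f\|^2,\qquad E_y=(1-\sigma)\sum_v|y_v|^2E_v. \tag{22}$$

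In the same way,

$$\lambda\|f\|^2\le E_x(f)+t(1+\sigma)f_r^2\le\Lambda\|f\|^2,\qquad E_x=(1+\sigma)\sum_v|x_v|^2E_v. \tag{23}$$

Both $E_x$ and $E_y$ are energies of weightings of $H$.

If the certificate is balanced, then $E_x=E_y$. This weighting admits $(p,q)=(t(1-\sigma),t(1+\sigma))$, so Lemma 3 proves Theorem 4(a).

Now let $H$ be reduced to a root with leaves. We have

$$(1+\sigma)(p-\lambda)+(1-\sigma)(\Lambda-q)=2(s-\sigma).$$

Lemma 2 gives $s>\sigma$, and together with Cauchy–Schwarz it gives

$$c\ge\frac{(\sqrt{1+\sigma}+\sqrt{1-\sigma})^2}{2(s-\sigma)}=\frac R{s-\sigma}.$$

This proves Theorem 2(b).

For a general core, apply Lemma 2 to (22) and (23) separately. Each of the numbers $\mu=t(1\pm\sigma)$ satisfies $|\mu-1|<s$ and

$$c\ge\frac1{\mu-\lambda}+\frac1{\Lambda-\mu}=\frac{2s}{s^2-(\mu-1)^2}.$$

At least one of them has $|\mu-1|\ge\sigma$, which proves (9).

Finally, let $s^*$ be the optimal SLEM and put $1-s=(1-s^*)/R$. Since $\lambda c(s)$ is nondecreasing in $s$, (9) gives

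$$c(s)\ge Rc(s^*)\ge\frac R{s^*-\sigma}\ge\frac R{s-\sigma}.$$

So this $s$ satisfies (7). ∎

*Proof of Corollary 2.* By (4), equality in (7) is (10). The root is unique because the left side decreases and the right side increases from $0$ to $\infty$. Formula (11) follows from (4), (6) and (21). Theorem 2(b) gives optimality for balanced cores.

Conversely, suppose that $s=\cos\theta$ is optimal. The reduced network, with its leaf masses evaluated at $s$, also has optimum $s$. Otherwise, continuity of (4) and Theorem 1 would make a smaller value achievable in the original network.

Take a certificate $(x,y)$ of the reduced network. Its coordinates are eigenvectors of our weighting, with eigenvalues $\Lambda$ and $\lambda$ respectively (Appendix A). With $w,h$ as in (20), the eigenvalue equations at a leaf $\ell$ of the port $v$ give

$$y_\ell-y_v=\frac{\lambda h}{w-\lambda h}\,y_v,\qquad x_\ell-x_v=\frac{\Lambda h}{w-\Lambda h}\,x_v.$$

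Hence the restrictions of $x$ and $y$ to the core are nonzero. By (2), $|y_v|$ is a fixed positive multiple of $|x_v|$.

Both inequalities in (20) are now equalities. Eliminating the leaves therefore gives $L_Gy=(1-\sigma)y$ and $L_Gx=(1+\sigma)x$ on the core. The restrictions are thus orthogonal to $\mathbf 1$. Their equal edge lengths give $(1-\sigma)\|y\|^2=(1+\sigma)\|x\|^2$. After scaling, they form a balanced certificate of $G$.

It remains to prove the left inequality in (12). Put

$$X=\frac{J\sin\theta}{2(\cos\theta-\sigma)}.$$

Then $m\theta=\operatorname{arccot}(RX)$. From (9) and $\theta^*\ge\theta$ we get $m\theta^*\le\operatorname{arccot}X$. Since $\operatorname{arccot}X\ge(1+X^2)^{-1/2}$,

$$\operatorname{arccot}X-\operatorname{arccot}(RX)\le\frac{(R-1)X}{1+X^2}\le\sqrt{(1-\sigma^2)\min(1,X)}\ \operatorname{arccot}X.$$

It therefore suffices to show that $(1-\sigma^2)\min(1,X)\le2J\theta$. If $\cos\theta-\sigma\ge(1-\sigma)/2$, this follows from $X\le J\theta/(1-\sigma)$. Otherwise $1-\sigma<\theta^2$, and so $1-\sigma^2\le\min(1,2\theta^2)\le2\theta$. ∎

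### *Optimal Weights for Bipartite Cores*

*Proof of Theorem 3.* Average the weights over automorphisms, and apply Lemmas 3(ii) and 2. The minimum defining $D(s)$ is attained when finite, because the sublevel sets of the function are compact.

For $K_{k,n}$ we have $\varrho=0$. The function to be minimized is

$$\frac1{t-\lambda}+\frac\nu{(1+\nu)\Lambda}+\frac1{(1+\nu)(\Lambda-(1+\nu)t)} \tag{24}$$

on the interval $\lambda<t<\Lambda/(1+\nu)$, subject to $t\ge\lambda/\nu$. It is strictly convex, with stationary point $t_0=2/(2+\nu)$. The minimizer is therefore $\max(t_0,\lambda/\nu)$. Division by $k$ gives (14). ∎

*Proof of Corollary 3.* Define $\psi\in(0,\pi/2)$ by $\cot\psi=(\nu/2)\tan(\theta/2)$. The interval in (24) is nonempty exactly when $2s>\nu\lambda$, that is, when $\psi>\theta$. The value of (24) at $t_0$ is

$$D_0=\frac{4\Lambda+2s\nu}{\Lambda(2s-\nu\lambda)}=\frac{2\cot(\psi-\theta)}{\sin\theta}.$$

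By (4) for $m-1$ nodes, $c\ge D_0$ is equivalent to $m\theta\le\psi$. This means $\theta\le\theta_1$, where $\theta_1$ is the root of (16). Since $D\ge D_0$, the optimal angle is at most $\theta_1$. It equals $\theta_1$ exactly when $\lambda\le\nu t_0$ there.

That condition is $\tan^2(\theta_1/2)\le\nu/2$. By (16) it is equivalent to $\theta_1\le\vartheta$, and hence to $2k/n\le\cot^2(\vartheta/2)$. This proves the first case.

If $k>k_{\max}$, the optimal angle is below $\theta_1$, so $c>D_0$ there. The minimizer $\max(t_0,\lambda/\nu)$ is continuous in $s$, so optimality forces $c=D$. Hence $t=\lambda/\nu$, and $t>\lambda$ gives $k>n$. Substitution yields (17). Conversely, every root in the stated range is achievable by Theorem 3, so the optimum is the largest one. ∎

### *Failure of the Published Central Weights*

*Proof of Theorem 4(b).* For $K_n$, put $\nu=0$ and let $t$ be $n$ times the core weight. In both families, Lemma 3 asks that $H_N$ admit $(t,q)$ with $1/q=1/t-\nu/\Lambda$. When $\nu>0$ it also asks that $\lambda\le\nu t<\Lambda$. The published weight corresponds to $1/t=1+\nu/2$.

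Let $A$ be the energy of a weighting of the pentagon. Call $(A,q,g)$ *admissible* if $q,g\ge0$, $A\ge0$ and

$$A(z)+qz_1^2+gz_3^2\le2\|z\|^2\qquad(z\in\mathbb R^5). \tag{25}$$

Put $C(A)=\min\{A(z):z_3-z_1=1\}$ and

$$\Phi=\frac1q+\frac1{C(A)}+\frac1g.$$

The admissible set is compact and convex. The function $C$ is an infimum of linear functions, so $\Phi$ is convex and lower semicontinuous. Let $\Phi_0$ be its minimum, and let $\Phi_1$ be its minimum subject to $q=1$. We will use the series formula

$$\min_z\bigl\{tz_1^2+A(z)+g(1-z_3)^2\bigr\}=\Bigl(\frac1t+\frac1{C(A)}+\frac1g\Bigr)^{-1}. \tag{26}$$

*Step 1: the published weight forces $1/(N\lambda)\ge\nu/2+\Phi_1$.* Average a feasible weighting over the copies of $H_N$, and let $g$ be the total weight of the $N$ leaves. The first inequality of (18), on vectors vanishing at the root, gives $A\ge0$ and $g>0$. Since $q\ge1$ and $\Lambda\le2$, the second inequality, on vectors vanishing at the leaves, shows that $(A,1,g)$ is admissible. Now apply the first inequality to vectors equal to one on the leaves. It shows that (26) is at least $N\lambda$, as required.

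*Step 2: if $\Psi>\nu/2+\Phi_0$, then $\lambda=1/(N\Psi)$ is achievable for large $N$.* Mix a minimizer of $\Phi$ with a small amount of a triple whose weights are all small and positive. This gives $(A,q,g)$ for which (25) is strict, $A$ vanishes only on constants, and $\nu/2+\Phi<\Psi$. Put $1/t=1/q+\nu/2$, and give each leaf the weight $g/N$.

By (26), the form $tz_1^2+A(z)+g(\zeta-z_3)^2-\zeta^2/\Psi$ is positive definite. It does not depend on $N$, so it dominates $\lambda\|z\|^2$ for large $N$. This proves the first inequality of (18) for vectors with a common leaf value $\zeta$. The complementary vectors have eigenvalue $g/N>\lambda$.

For any $\eta>0$, the energy of the leaf edges is at most

$$(1+\eta)gz_3^2+(1+1/\eta)\frac gN\sum_\ell z_\ell^2.$$

Also $\Lambda\to2$ and $(1/t-\nu/\Lambda)^{-1}\to q$. Strictness in (25) therefore gives the second inequality of (18), for small $\eta$ and large $N$. If $\nu>0$, then $\lambda\le\nu t<\Lambda$ also holds for large $N$.

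*Step 3: $\Phi_0<\Phi_1$.* Suppose that a global minimizer has $q=1$. Reflection of the pentagon in node $2$ exchanges $q$ and $g$. Average the minimizer with its reflection. Strict convexity of $1/q+1/g$ shows that $g=1$, and we obtain a symmetric minimizer with $q=g=1$.

Let its weights be $\alpha$ on the edges $12,23$, $\beta$ on the edges $15,34$, and $\delta$ on the edge $45$. For symmetric triples $(A,q,q)$, splitting into even and odd vectors turns (25) into

$$\begin{aligned}\alpha(z_1-z_2)^2+\beta(z_1-z_5)^2&\le(2-q)z_1^2+z_2^2+2z_5^2,\\ \alpha z_1^2+\beta(z_1-z_5)^2+2\delta z_5^2&\le(2-q)z_1^2+2z_5^2.\end{aligned} \tag{27}$$

Moreover $\Phi/2=1/q+1/\Gamma$, where

$$\Gamma=C_1+C_2,\qquad C_1=\alpha,\qquad C_2=\min_\xi\{\beta(1-\xi)^2+2\delta\xi^2\}.$$

The choice $q=1$, $\alpha=\beta=1/3$, $\delta=1/2$ satisfies (27) and has $\Gamma=7/12$. Our minimizer therefore has $\Gamma>1/2$.

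We next show that its weights are positive. Testing the two lines of (27) on $(1,-1,0)$ and $(0,1)$ gives $4\alpha+\beta\le2$ and $\beta+2\delta\le2$. If $C_2\le0$, then $4\Gamma\le4\alpha+C_2\le4\alpha+\beta\le2$, a contradiction. Hence $C_2>0$, and taking $\xi=0,1$ gives $\beta,\delta>0$. Taking $\xi=1/2$ gives $C_2\le1/2$, so $\alpha>0$.

For positive weights, $1/C_2=1/\beta+1/(2\delta)$. Condition (27) is then equivalent to $\alpha<1$, $\beta<2-2\delta$ and

$$S_1+S_2\le2-q,\qquad T_1+T_2\le2-q, \tag{28}$$

where

$$\frac1{S_1}=\frac1\alpha-1,\qquad\frac1{S_2}=\frac1\beta-\frac12,\qquad T_1=\alpha,\qquad\frac1{T_2}=\frac1\beta-\frac1{2-2\delta}.$$

Increase $1/\alpha$ at rate $\Gamma/C_1$ and $1/\beta$ at rate $\Gamma/C_2$. Then $1/\Gamma$ increases at rate one. By Cauchy–Schwarz, $S_1+S_2$ decreases at rate

$$\Gamma\sum_i S_i^2/C_i\ge(S_1+S_2)^2.$$

The same holds for $T_1+T_2$, with strict inequality because $T_1/C_1=1<T_2/C_2$.

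Also increase $\delta$, slowly enough to preserve this strict inequality. This leaves $S_1,S_2$ unaffected and lowers the growth rate of $1/\Gamma$ to some $\omega\in(0,1)$. Finally, increase $q$ at a rate strictly between $\omega$ and one.

Any tight sum in (28) equals one and decreases at rate at least one. So the triple remains admissible for a short time, while $1/q+1/\Gamma$ strictly decreases. This contradiction proves Step 3.

Choose $\Psi$ strictly between $\nu/2+\Phi_0$ and $\nu/2+\Phi_1$. Steps 1 and 2 give the theorem with $1-\varepsilon=\Psi/(\nu/2+\Phi_1)$. ∎

## VI. NUMERICAL EXAMPLES

Table 1 evaluates Corollary 2 for one path of two nodes at each port. All listed cores are balanced, so the values are optimal.

Table 1. Optimal parameters for $J=1$, $m=2$.

| Core | $\sigma$ | $t$ | $w$ | SLEM |
|---|---|---|---|---|
| Complete graph | 0 | 1 | 0.5 | 0.8660 |
| Strongly regular $(40,12,2,4)$ | 3/13 | 0.9212 | 0.4634 | 0.8864 |
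| Petersen graph | 3/7 | 0.8809 | 0.4243 | 0.9065 |
| 4-cube | 3/5 | 0.8638 | 0.3796 | 0.9269 |

With 40 ports, the second core uses 240 edges and the complete core uses 780. For the same tails, [1] reports SLEM 0.9849 for the symmetric star and 0.9726 for the KCS star with two centers.

**Remark 2.** It is stated in [1] that the KCS SLEM increases once $k$ exceeds $k_{\max}$. This need not happen immediately. For $m=2$ and $\rho=k/n$, equation (17) gives $s=Y/(Y+2)$, where $Y$ is the larger root of

$$(\rho-2)Y^2-\rho(\rho-1)Y+\rho=0.$$

For $n=100$, the optimal SLEM is $0.72875$ at $k_{\max}=318$ and $0.72844$ at $k=328$.

## VII. CONCLUSION

The three star formulas of [1] follow from comparing the capacity of the branches with a function of the core. When all ports carry the same branches, we have determined this function for balanced cores and for edge-transitive bipartite cores with ports on one side. For other cores with a port at every node, we have given two-sided bounds. The capacity is explicit for paths; for a general branch it requires an optimization over that branch alone. The published central weights are optimal under the clique condition of Section IV-D, and a pentagon with leaves shows that they can fail without it.

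## APPENDIX A
### CERTIFICATES & BALANCED GRAPHS

Minimizing $s$ subject to (1), with $s$ allowed to be any real number, is a strictly feasible semidefinite program. Its dual optimum is therefore attained and equals $\sigma$. The dual variables are positive semidefinite operators $X,Y$ on $\mathbf 1^\perp$. They have equal inner products with each edge form, and at the optimum

$$\operatorname{tr}Y+\operatorname{tr}X=1,\qquad\operatorname{tr}Y-\operatorname{tr}X=\sigma.$$

Their Gram representations, after a common scaling, satisfy (2).

If a pair satisfies (2) for some number $\sigma$, every weighting with SLEM $s$ obeys

$$(1-s)\|y\|^2\le E(y)=E(x)\le(1+s)\|x\|^2.$$

Thus $s\ge\sigma$. If $s=\sigma$, the coordinates of $y$ and $x$ lie in the eigenspaces for $1-\sigma$ and $1+\sigma$.

For a vertex-transitive graph, concatenate the images of a certificate under all automorphisms and rescale. Then $|x_v|$ and $|y_v|$ are constant, so the certificate is balanced.

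For a distance-regular graph, let $\mu$ and $\mu'$ be the smallest positive and the largest eigenvalues of the unweighted Laplacian. The entries of their spectral projectors depend only on distance [13]. The rows of these projectors therefore give maps $y$ and $x$, each with constant node norm and constant edge length. Scale them to have the same edge length. Then $\mu\|y\|^2=\mu'\|x\|^2$, so after a common scaling (2) holds with $\sigma=(\mu'-\mu)/(\mu'+\mu)$. The constant weight $2/(\mu+\mu')$ attains this SLEM, and the certificate is balanced.

## APPENDIX B
### PROPERTIES OF THE CAPACITY

If $a-b$ is finite, then $0\le E(z)\le\Lambda\|z\|^2$, so the weights are bounded. Also $a\le1/(\lambda h)$ and $b\ge\|u\|^2/\Lambda$, so $u$ is bounded along a maximizing sequence. As an infimum of continuous functions, $a-b$ is upper semicontinuous. Hence a finite capacity is attained.

The infimum in (3) is nonpositive and nonincreasing in $\lambda$. The quantity $b$ is positive and nondecreasing in $\lambda$. Hence $\lambda(a-b)$ is nondecreasing in $s$. The same follows for $\lambda c_F(s)$ and $\lambda c(s)$.

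Now take the path $1,\dots,m$ with weights $1/2$ and $u=e_1$, and assume $m\theta<\pi$. Its nonzero eigenvalues $1-\cos(j\pi/m)$ lie in $(\lambda,\Lambda)$. Put

$$y=(\lambda I-L)^{-1}e_1,\qquad x=(\Lambda I-L)^{-1}e_1.$$

The extrema in (3) are attained at $y$ minus its mean and at $x$, and they give $a=y_1$ and $b=x_1$. Direct substitution shows that

$$y_j=\frac{\cos((m-j+\frac12)\theta)}{\sin m\theta\,\sin(\theta/2)},\qquad y_{j+1}-y_j=\frac{2\sin((m-j)\theta)}{\sin m\theta}.$$

The vector $x$ is obtained by replacing $\theta$ with $\pi-\theta$. Therefore

$$a=1+\cot m\theta\,\cot(\theta/2),\qquad b=1-\cot m\theta\,\tan(\theta/2).$$

Moreover $|x_{j+1}-x_j|=|y_{j+1}-y_j|$ for every $j$. For any other weighting, insert the same two test vectors in (3). Their energies cancel in $a-b$, so no weighting does better. This proves (4). For $m\theta\ge\pi/2$, monotonicity gives $c_F(s)\le0$.
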